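# What Value Gradients Are Worth: The Optimal Branching Factor of Tree Search in Continuous Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree search for continuous control can be guided by value gradients, obtained either from a differentiable simulator or by replaying the simulator's noise at perturbed actions. In one-step concave optimization, such access saves a factor polynomial in the action dimension $m$. In this paper, we show that closed-loop planning makes this saving again at every level of the tree. For smooth, strongly concave action values, the optimal branching factor is $m^{2+o(1)}$ with a generative model, $\Theta(m/b)$ when each noise sample can be used $b$ times with $2\le b\le m+1$, and constant with a differentiable simulator. The upper bounds come from a multilevel value-gradient search, and the lower bounds hold for every planner. We also give a class of concave control problems that value gradients solve with polynomially many queries, while a generative model needs exponentially many even at constant accuracy.

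## 1 Introduction

Planning for a physical system requires precise choices among continuous actions, and the planner usually knows the system only through a simulator. Simulators differ in what they offer. Some return only a fresh random successor, some can rerun a transition with the same noise, and some return derivatives.

Value-Gradient UCT (VG-UCT) (Lee et al. 2020) brings derivatives into Monte-Carlo tree search. It improves the actions stored in the tree by gradient ascent, and estimates each gradient by perturbing the $m$ action coordinates in turn while holding the noise and the later actions fixed. In experiments it outperforms planners that only sample. This leaves open whether gradients are essential, or whether a better sampling-based planner could do nearly as well. One-step theory suggests a modest gap. Function values cost a factor of about $m^2$ (Shamir 2013), and two evaluations per noise sample reduce this to $m$ (Duchi et al. 2015).

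In this paper, we show that these factors are raised to the power of the planning horizon $T$. For smooth, strongly concave action values, the number of queries needed to select an $\varepsilon$-optimal action obeys the following bounds.

| Simulator | Lower bound | Upper bound |
|---|---|---|
| Fresh samples only | $\frac15(m^2/2)^T$ | $(Cm^{2+\eta})^{T+1}\varepsilon^{-2-2\eta}$ |
| $b$ uses per noise sample, $2\le b\le m+1$ | $\frac15(m/(20b))^T$ | $m(Cm/b)^T\varepsilon^{-1-\eta}$ |
| Differentiable | | $C^T\varepsilon^{-1-\eta}$ |

Here $\eta>0$ is arbitrarily small, and $C$ is independent of the horizon and of all dimensions. The lower bounds hold at an accuracy $\varepsilon=2^{-\Theta(T)}$, where the powers of $\varepsilon$ contribute only a constant per level. The table therefore determines the *branching factor*, by which we mean the base of the exponential in $T$.

In particular, the order-$m$ replays made by VG-UCT are necessary for a constant branching factor. Two-point estimators, which need no more evaluations than full finite differences in one-step problems, lose a factor $m^{\Omega(T)}$ in planning. In discounted problems, the dimension enters the exponent of $1/\varepsilon$ unless gradients or enough replays are available. We also prove a polynomial-versus-exponential separation at constant accuracy.

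## 2 Background

### Notations and Basic Formulation

At time $t$ the state lies in an open subset $\mathcal S_t$ of a Euclidean space of any dimension. Actions lie in the closed unit ball $\mathcal A\subset\mathbb R^m$. The reward is $r_t(s,a)$ and the next state is $\rho_t(s,a,\xi)$, where the noise $\xi$ is drawn independently from a fixed distribution. For $\gamma\in(0,1]$ and $T\ge1$, let $V_{T+1}=0$ and

$$Q_t(s,a)=r_t(s,a)+\gamma\,\mathbb E\,V_{t+1}(\rho_t(s,a,\xi)),\qquad V_t(s)=\max_{a\in\mathcal A}Q_t(s,a).$$

A planner is *$\varepsilon$-sound* on a class of problems if, on each of them, its output $\hat a$ satisfies $\mathbb E[V_0(s_0)-Q_0(s_0,\hat a)]\le\varepsilon$. Norms are Euclidean or operator norms. Derivatives without a subscript are taken jointly in the state and the action.

**Definition 1.** For $L\ge1$, an MDP is *$L$-regular* if the following hold for all $t\le T$.

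1. The maps $r_t$ and $\rho_t(\cdot,\cdot,\xi)$ are differentiable, and $|r_t|,\|\nabla r_t\|,\|D\rho_t\|\le L$. Their derivatives are $\Lambda$-Lipschitz for some finite $\Lambda$ given to the planner.
2. $Q_t$ is continuously differentiable, $|Q_t|,\|\nabla Q_t\|\le L$, and $\|\nabla Q_t(s,a)-\nabla Q_t(s,a')\|\le L\|a-a'\|$.
3. $Q_t(s,\cdot)$ is $(1/L)$-strongly concave.

These are global, closed-loop versions of the Lipschitz, smoothness and concavity assumptions of Lee et al. (2020). The constant $\Lambda$ only sets a finite-difference step and appears in no query bound.

### Simulators

**Definition 2.** A *$b$-use simulator* holds hidden independent noise samples $\xi^1,\xi^2,\dots$, called *seeds*. A query $(t,s,a,i)$ returns $r_t(s,a)$ and $\rho_t(s,a,\xi^i)$. Each index $i$ may occur in at most $b$ queries. A *differentiable simulator* is a one-use simulator that also returns $\nabla r_t$ and $D\rho_t$.

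Any state may be queried, and computation between queries is free and exact. The case $b=1$ is the usual generative model, whereas one finite-difference gradient in VG-UCT uses its seeds $m+1$ times.

We write $N_b$ for the smallest worst-case number of queries to a $b$-use simulator made by a planner that is $\varepsilon$-sound on all $L$-regular MDPs with the given $m,T,\gamma$. We define $N_\nabla$ in the same way for a differentiable simulator.

### Other Related Work

Sparse sampling (Kearns, Mansour, and Ng 2002) plans at a cost independent of the state space, and comes with an exponential lower bound for unstructured finite actions. Auger, Couëtoux, and Teytaud (2013) and Mao et al. (2020) give rates for continuous actions without gradients. Noise reuse underlies PEGASUS (Ng and Jordan 2000) and stochastic value gradients (Heess et al. 2015).

Suh et al. (2022) compare the bias and variance of first- and zeroth-order policy gradients. Costs exponential in the horizon have been derived for sampling-based controllers (Beaudin et al. 2026) and for exploration by score-function methods (Zhang and Zou 2026). To our knowledge, no earlier result separates these simulators superpolynomially on smooth concave problems, over all planners and with arbitrary resets.

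For convex multistage programs, Lan and Zhou (2021) obtain first-order bounds of the form $\varepsilon^{-O(T)}$, and Zhang and Jaillet (2025) improve them at moderate accuracy. Our upper bounds use multilevel Monte Carlo (Giles 2008). It has been applied recursively to nested expectations and finite-action Bellman equations (Syed and Wang 2023; Beck et al. 2025; Şen, Hu, and Kuhn 2026), and to optimization with biased gradients (Hu et al. 2024; Paing and Jacot 2026). Our contribution is the dependence on the dimension and on seed reuse, together with its optimality.

## 3 Multilevel Value-Gradient Search

### Signed Plans

VG-UCT differentiates the return of one trajectory with its noise and later actions frozen. We do the same for a finite tree of trajectories with signed weights. Such a tree defines a function $F$ of its starting state, which we call a *plan*. Evaluating a plan at a new state replays each of its seeds once.

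A search at $(t,s)$ with tolerance $\delta$ returns an action and a plan whose gradient at $s$ estimates $\nabla V_t(s)$ with root-mean-square (RMS) error at most $\delta$. Plans at sampled successors are combined into

$$G(\tilde s,\tilde a)=r_t(\tilde s,\tilde a)+\gamma\sum_{\ell=0}^{\ell^*}\frac1{n_\ell}\sum_{i=1}^{n_\ell}\big(F^+_{\ell i}-F^-_{\ell i}\big)\big(\rho_t(\tilde s,\tilde a,\xi_{\ell i})\big).\tag{1}$$

Here $F^+_{\ell i}$ and $F^-_{\ell i}$ have tolerances $2^{-\ell}$ and $2^{1-\ell}$, except that $F^-_{0i}=0$. For a parameter $\eta\in(0,1]$ we take

$$n_\ell=\Big\lceil \frac{9L^2}{1-2^{-\eta}}\,2^{(2+\eta)(\ell^*-\ell)}\Big\rceil .\tag{2}$$

### Search with Limited Replays

With $b$ uses per seed, one copy of $G$ supplies $b-1$ partial derivatives. We therefore build $R=\lceil m/(b-1)\rceil$ copies, one for each block of coordinates.

**Algorithm 1** Multilevel Value-Gradient Search

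```
function SEARCH(t, s, δ)
    a ← 0,  d ← 2L,  θ ← 1/(3L²)
    while d > δ²/(8L³) do
        g ← GRADIENT(t, s, a, sqrt(θLd/2))
        a ← projection of a + g/(2L) onto A
        d ← (1 − θ/2)d
    G ← BACKUP(t, s, a, δ/2)
    return the action a and the plan F = G(·, a)

function BACKUP(t, s, a, δ)
    if t = T then query r_T(s, a) and return G = r_T
    ℓ* ← ⌈log₂(2L/δ)⌉
    for ℓ = 0, …, ℓ* and i = 1, …, n_ℓ do
        take a fresh seed ξ_ℓi and query s' ← ρ_t(s, a, ξ_ℓi)
        F⁺_ℓi ← plan of SEARCH(t+1, s', 2^(−ℓ))
        F⁻_ℓi ← 0 if ℓ = 0, else plan of SEARCH(t+1, s', 2^(1−ℓ))
    return G of Eq. (1)

function GRADIENT(t, s, a, δ)
    a° ← (1 − δ/(4L))a
    split {1, …, m} into R blocks of size at most b − 1
    for each block do
        G ← BACKUP(t, s, a°, δ/2)
        for j in the block do
            g_j ← (G(s, a° + h'e_j) − G(s, a°))/h'    // h': Appendix A
    return g
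```

With a differentiable simulator, one backup and the chain rule give the whole gradient. With $b=1$ nothing can be replayed, so we pass value estimates up the tree instead (Appendix A.3).

**Theorem 1.** *For every $L\ge1$ and $\eta\in(0,1]$ there is $C=C(L,\eta)$ such that, for all $m,T\ge1$, $\gamma,\varepsilon\in(0,1]$ and $2\le b\le m+1$,*

$$N_\nabla\le C^T\varepsilon^{-1-\eta},\qquad N_b\le m\Big(\frac{Cm}{b}\Big)^T\varepsilon^{-1-\eta},\qquad N_1\le\big(Cm^{2+\eta}\big)^{T+1}\varepsilon^{-2-2\eta}.$$

*Proof.* See Appendix A. □

**Complexity.** A replay never starts a new search, so the cost of replaying is paid once. Building $R$ copies does start new searches, so that cost is paid at every level. For $b=m+1$ we have $R=1$, and the dimension contributes a single factor of $m$.

## 4 Lower Bounds

Call an MDP *switched linear* if it has the following form. The state is a pair $(z,x)$, with a *mode* $z$ from a finite set and a vector $x$ from an open ball. The next mode depends only on $(t,z,\xi)$. Given $(t,z,\xi)$, the next vector is a linear function of $(x,a)$ of norm at most one.

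To fit Definition 1, we number the modes and store $z$ as a real coordinate in $(z-\frac13,z+\frac13)$. All functions are locally constant in this coordinate.

### The Branching Factor

**Theorem 2.** *There are absolute constants $L_0,m_0,c>0$ such that, for all $L\ge L_0$, $m\ge m_0$, $T,b\ge1$, $\gamma\in(0,1]$ and $\varepsilon\le(c\gamma)^{2T}$,*

$$N_b\ge\frac15\Big(\frac m{20b}\Big)^T,\qquad N_1\ge\frac15\Big(\frac{m^2}2\Big)^T.$$

*The first bound holds already for switched linear MDPs whose reward Hessians in $(x,a)$ have all eigenvalues in $[-\frac54,-\frac34]$.*

*Proof.* See Appendix B. □

In the construction, the modes form a tree and each mode has a secret. The optimal action at a mode is a randomized encoding of its secret. A known smooth reward decodes this action, so that the secret reappears as the gradient of the value function.

Learning the secret of one child gives only $b$ linear measurements of the parent's optimal action. The encoding withstands order $m$ exact measurements, or $m^2$ noisy ones. An exact simulation argument shows that these costs multiply over the levels, with no restriction on $T$ relative to $m$.

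**Corollary 1.** *Fix $\gamma<1$ and $L\ge L_0$. Define $N_b$ and $N_\nabla$ over the infinite-horizon MDPs all of whose finite truncations are $L$-regular. There are $c',C'>0$, depending only on $\gamma$ and $L$, such that for $m\ge m_0$, $1\le b\le m$ and $\varepsilon\to0$,*

$$\varepsilon^{-c'\log(m/(20b))+o(1)}\le N_b\le\varepsilon^{-C'(1+\log(m/b))+o(1)},\qquad N_\nabla\le\varepsilon^{-C'+o(1)}.$$

*Proof.* Truncation at $T$ changes action values by at most $L\gamma^{T+1}/(1-\gamma)$. For the upper bounds, choose $T=O(\log(1/\varepsilon))$ to make this at most $\varepsilon/4$, and apply Theorem 1 with accuracy $\varepsilon/2$. For the lower bound, use the instances of Theorem 2 with the largest $T$ such that $\varepsilon\le(c\gamma)^{2T}$, extended as in Lemma 5. □

### An Exponential Separation at Constant Accuracy

Let $\mathcal H(m,T)$ consist of the switched linear problems with $x\in\mathbb R^m$ and $\gamma=1$ that satisfy three conditions:

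1. $r_t+\|a\|^2/(16T)$ is concave in $(x,a)$.
2. In each mode, $\nabla r_t$ is bounded by $40T$ and is $40T$-Lipschitz.
3. Foresight has no value: $V_0(s_0)=\mathbb E\max_{a_{0:T}}\sum_t r_t(s_t,a_t)$, where the maximum is taken with the noise sequence fixed.

A single deterministic trajectory optimization solves such a problem. Yet a planner that cannot hold the noise fixed must still explore an exponentially large tree.

**Theorem 3.** *(a) With a differentiable simulator, $\mathrm{poly}(T)\log(2/\varepsilon)$ queries suffice for $\varepsilon$-sound planning on $\mathcal H(m,T)$, for all $m$ and $\varepsilon\in(0,1]$.*

*(b) There is an absolute constant $C_1$ such that, if $m\ge C_1T^4$, every $\frac12$-sound planner on $\mathcal H(m,T)$ with a $b$-use simulator needs at least $\lfloor m/(2^{14}bT^2)\rfloor^T$ queries.*

*Proof.* See Appendix C. □

For $m=\lceil C_1T^4\rceil$ and any fixed $b$, this is a gap between $\mathrm{poly}(T)$ and $T^{\Omega(T)}$.

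## 5 Conclusion

We determined the branching factor of planning with smooth, strongly concave action values, up to a constant for $b\ge2$ and up to $m^\eta$ for $b=1$. Without value gradients or enough replays to compute them, every planner pays for the action dimension at every level of the tree.

The results are worst-case, and our constants are large. The hard instances have very many modes, so they do not predict the gap on a particular benchmark. The lower bounds extend to every larger class, including multimodal problems, whereas the upper bounds need concavity on the whole action set. It remains open to find the optimal branching factor when global search over several basins is also required, and when the simulator has limited numerical precision.

## References

Auger, D.; Couëtoux, A.; and Teytaud, O. 2013. Continuous upper confidence trees with polynomial exploration – consistency. In *ECML PKDD*.

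Beaudin, A.; Sonmez, Y.; Krasowski, H.; and Arcak, M. 2026. Reducing the sample complexity of sampling-based control via horizon splitting. arXiv:2612.09522.

Beck, C.; Jentzen, A.; Kleinberg, K.; and Kruse, T. 2025. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. *Applied Mathematics and Optimization*.

Chong, E. K. P.; Givan, R. L.; and Chang, H. S. 2000. A framework for simulation-based network control via hindsight optimization. In *CDC*.

Duchi, J. C.; Jordan, M. I.; Wainwright, M. J.; and Wibisono, A. 2015. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Transactions on Information Theory* 61(5).

Flaxman, A. D.; Kalai, A. T.; and McMahan, H. B. 2005. Online convex optimization in the bandit setting: Gradient descent without a gradient. In *SODA*.

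Gavinsky, D.; Lee, T.; Santha, M.; and Sanyal, S. 2019. A composition theorem for randomized query complexity via max-conflict complexity. In *ICALP*.

Giles, M. B. 2008. Multilevel Monte Carlo path simulation. *Operations Research* 56(3).

Heess, N.; Wayne, G.; Silver, D.; Lillicrap, T.; Erez, T.; and Tassa, Y. 2015. Learning continuous control policies by stochastic value gradients. In *NIPS*.

Hu, Y.; Wang, J.; Chen, X.; and He, N. 2024. Multi-level Monte-Carlo gradient methods for stochastic optimization with biased oracles. arXiv:2408.11084.

Kakade, S. M., and Ng, A. Y. 2004. Online bounds for Bayesian algorithms. In *NIPS*.

Kearns, M.; Mansour, Y.; and Ng, A. Y. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.

Lan, G., and Zhou, Z. 2021. Dynamic stochastic approximation for multi-stage stochastic optimization. *Mathematical Programming* 187.

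Lee, J.; Jeon, W.; Kim, G.-H.; and Kim, K.-E. 2020. Monte-Carlo tree search in continuous action spaces with value gradients. In *AAAI*.

Mao, W.; Zhang, K.; Xie, Q.; and Başar, T. 2020. POLY-HOOT: Monte-Carlo planning in continuous space MDPs with non-asymptotic analysis. In *NeurIPS*.

Ng, A. Y., and Jordan, M. I. 2000. PEGASUS: A policy search method for large MDPs and POMDPs. In *UAI*.

Paing, A., and Jacot, A. 2026. Convex optimization is free when accuracy is expensive. arXiv:2609.35418.

Şen, B.; Hu, Y.; and Kuhn, D. 2026. Multistage conditional compositional optimization. arXiv:2604.14075.

Shamir, O. 2013. On the complexity of bandit and derivative-free stochastic convex optimization. In *COLT*.

Suh, H. J. T.; Simchowitz, M.; Zhang, K.; and Tedrake, R. 2022. Do differentiable simulators give better policy gradients? In *ICML*.

Syed, Y., and Wang, G. 2023. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In *ICML*.

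Woodworth, B., and Srebro, N. 2017. Lower bound for randomized first order convex optimization. arXiv:1709.03594.

Wyner, A. D. 1975. The wire-tap channel. *Bell System Technical Journal* 54(8).

Zhang, J., and Jaillet, P. 2025. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

Zhang, J., and Zou, J. 2026. When do pathwise policy gradients beat REINFORCE? Smoothing and support in world models and simulators. arXiv:2612.28750.

## Appendix A Proof of Theorem 1

Let $p=2+2\eta$. In this appendix, $C$ depends only on $L$ and $\eta$ and may change from line to line. Summing geometric series in Eq. (2) gives

$$\sum_{\ell=0}^{\ell^*}\frac{9L^24^{-\ell}}{n_\ell}\le4^{-\ell^*},\qquad\sum_{\ell=0}^{\ell^*}n_\ell2^{p\ell}\le C2^{p\ell^*}.\tag{3}$$

The maximizer $a^*_t(s)$ of $Q_t(s,\cdot)$ is unique. The envelope theorem and dominated convergence therefore give

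$$\nabla V_t(s)=\nabla_sQ_t(s,a^*_t(s)),\qquad\nabla Q_t=\nabla r_t+\gamma\,\mathbb E\big[D\rho_t^\top\nabla V_{t+1}(\rho_t)\big].\tag{4}$$

### A.1 Inexact Gradient Ascent

**Lemma 1.** *Let $f=Q_t(s,\cdot)$ and $\kappa\in\{p,2p\}$. Suppose that, for every $a\in\mathcal A$ and $\delta\in(0,1]$, a fresh estimate of $\nabla f(a)$ with RMS error at most $\delta$ costs at most $K\delta^{-\kappa}$. For $\Delta\in(0,1]$, run the loop of SEARCH until $d\le\Delta$. Then $\mathbb E[\max f-f(a)]\le\Delta$, and the cost is at most $CK\Delta^{-\kappa/2}$.*

*Proof.* Let $g=\nabla f(a)+u$. The next iterate $a^+$ maximizes $\langle g,a'-a\rangle-L\|a'-a\|^2$ over $a'\in\mathcal A$. We use smoothness, this maximality, and twice the inequality $|\langle u,v\rangle|\le\|u\|^2/(2L)+L\|v\|^2/2$. For every $a'\in\mathcal A$, they give

$$f(a^+)\ge f(a)+\langle\nabla f(a),a'-a\rangle-\tfrac{3L}2\|a'-a\|^2-\|u\|^2/L.$$

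Take $a'=a+\theta(a^*-a)$ with $\theta=1/(3L^2)$. Strong concavity gives $\langle\nabla f(a),a^*-a\rangle\ge f(a^*)-f(a)+\|a^*-a\|^2/(2L)$, so

$$f(a^*)-f(a^+)\le(1-\theta)\big(f(a^*)-f(a)\big)+\|u\|^2/L.$$

The initial gap is at most $2L$, and $\mathbb E\|u\|^2\le\theta Ld/2$. By induction the expected gap is always at most $d$. The costs increase geometrically, and the last step has $d>\Delta$. □

### A.2 Replays and Derivatives

Call a query *original* if it is not a finite-difference replay.

**Lemma 2.** *For $\delta\in(0,1]$, SEARCH$(t,s,\delta)$ returns $(\hat a,F)$ with*

$$\mathbb E[V_t(s)-Q_t(s,\hat a)]\le\delta^2,\qquad\mathbb E\|\nabla F(s)-\nabla V_t(s)\|^2\le\delta^2.$$

*It makes at most $K_t\delta^{-p}$ original queries, where $K_t=(CR)^{T+1-t}$.*

*Proof.* We use backward induction on $t$, with $K_{T+1}=1$.

*Backup.* We claim that BACKUP$(t,s,a,\delta)$ satisfies $\mathbb E\|\nabla G(s,a)-\nabla Q_t(s,a)\|^2\le\delta^2$ and makes at most $CK_{t+1}\delta^{-p}$ original queries. This is immediate for $t=T$.

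For $t<T$, the expectations of the gradients in Eq. (1) telescope. By Eq. (4) and the induction hypothesis, the bias is at most $L2^{-\ell^*}\le\delta/2$. The summands are independent. At its sampled successor, $\nabla(F^+_{\ell i}-F^-_{\ell i})$ has second moment at most $9L^24^{-\ell}$. By Eq. (3), the variance is at most $L^24^{-\ell^*}\le\delta^2/4$ and the cost is as claimed.

*Gradient.* The $R$ copies of $G$ have the same law and supply disjoint coordinates. The vector assembled from their exact partial derivatives therefore has the same mean squared error as the action gradient of one copy. Its RMS error at $a^\circ$ is thus at most $\delta/2$. Moving from $a^\circ$ to $a$ adds at most $\delta/4$.

The chain rule bounds the Lipschitz constant of $\nabla_aG(s,\cdot)$ in terms of $L,\Lambda,T$ and the weights. We can thus choose $h'\le\delta/(4L)$ so that each finite difference has error at most $\delta/(4\sqrt m)$. All perturbed actions then lie in $\mathcal A$. Hence GRADIENT has RMS error at most $\delta$ and makes at most $CRK_{t+1}\delta^{-p}$ original queries.

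*Search.* Lemma 1 with $\Delta=\delta^2/(8L^3)$ gives the first inequality and the cost. By strong concavity, $\mathbb E\|\hat a-a^*_t(s)\|^2\le\delta^2/(4L^2)$. By Eq. (4), $\nabla_sQ_t(s,\hat a)$ is then within RMS distance $\delta/2$ of $\nabla V_t(s)$. The final backup adds at most $\delta/2$. □

A function returned by BACKUP is used in exactly one of two ways. Either it becomes the plan returned by a search, or GRADIENT evaluates it at no more than $b-1$ perturbed actions and discards it. Its unperturbed value is known from its construction. Each original query is therefore replayed at most $b-1$ times, and each seed is used at most $b$ times.

Take $\delta=\sqrt\varepsilon$. The total number of queries is at most $b(CR)^{T+1}\varepsilon^{-1-\eta}$. Since $R\le4m/b$ and $T\ge1$, this proves the bound on $N_b$. With a differentiable simulator, $R=1$ and there are no replays, which proves the bound on $N_\nabla$.

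### A.3 Fresh Samples

Suppose that $V_{t+1}$ can be estimated at any state with RMS error $\delta\in(0,1]$ using $K_{t+1}\delta^{-p}$ queries. This holds for $t=T$ with $K_{T+1}=1$. Write $\hat V^\ell$ for the estimate with tolerance $2^{-\ell}$.

To sample $D_\ell(a)$, query $(s,a)$ with a fresh seed, obtain $(r,s')$, and set

$$D_0=r+\gamma\hat V^0(s'),\qquad D_\ell=\gamma\big(\hat V^\ell(s')-\hat V^{\ell-1}(s')\big)\quad(\ell\ge1).$$

Then $\mathbb ED_\ell^2\le9L^24^{-\ell}$, and $\sum_{\ell\le\ell^*}\mathbb ED_\ell(a)=Q_t(s,a)+\mathrm{err}(a)$ with $|\mathrm{err}|\le2^{-\ell^*}$. Average $n_\ell$ copies at each level and add the averages. By Eq. (3), for a suitable $\ell^*$ this estimates $Q_t(s,a)$ with RMS error $\delta$ at cost $CK_{t+1}\delta^{-p}$.

For the gradient we use the identity of Flaxman, Kalai, and McMahan (2005). If $u$ is uniform on the unit sphere and $w$ is uniform in the unit ball, then

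$$\mathbb E[(m/h)\,u\,f(a+hu)]=\mathbb E\nabla f(a+hw).$$

Let $h=\delta/(4L)$, $a^\circ=(1-h)a$ and $\ell^*=\lceil\log_2(4\sqrt m/(h\delta))\rceil$. At level $\ell$, average $mn_\ell$ independent copies of $(m/h)\,u\,D_\ell(a^\circ+hu)$, and add the averages. The error in estimating $\nabla_aQ_t(s,a)$ has three parts.

1. Smoothing and the shift to $a^\circ$ contribute at most $2Lh=\delta/2$.
2. Since $\mathbb E|\langle u,v\rangle|\le m^{-1/2}$ for unit $v$, the term $\mathrm{err}$ contributes at most $\sqrt m\,2^{-\ell^*}/h\le\delta/4$.
3. By Eq. (3), the standard deviation is at most $\sqrt m\,2^{-\ell^*}/h\le\delta/4$.

The cost is at most $CK_{t+1}m2^{p\ell^*}\le CK_{t+1}m^{2+\eta}\delta^{-2p}$. By Lemma 1, an action with expected gap at most $\Delta$ costs at most

$$CK_{t+1}m^{2+\eta}\Delta^{-p}.\tag{5}$$

Take $\Delta=\delta/8$ and estimate $Q_t$ at the resulting action with RMS error $\delta/8$. This estimates $V_t(s)$ with mean absolute error at most $\delta/4$. The median of five independent repetitions has error above $x$ with probability at most $10(\delta/(4x))^3$. Integrating this tail bounds its mean squared error by $3\cdot10^{2/3}(\delta/4)^2<\delta^2$.

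We may therefore take $K_t=Cm^{2+\eta}K_{t+1}$. Eq. (5) with $t=0$ and $\Delta=\varepsilon$ proves the bound on $N_1$. □

## Appendix B Proof of Theorem 2

### B.1 An Encoding That Withstands Measurements

The encoding is a form of random binning (Wyner 1975). Let $\tau=2^{-13}$, and let $Y$ be a set with $2\le|Y|\le2^{m+1}$.

Take a maximal $4\tau$-separated subset of the ball of radius $\frac14$ in $\mathbb R^m$ that contains the origin. By comparing volumes, it has at least $(16\tau)^{-m}=2^{9m}$ points. From its nonzero points choose $J=2^{7m}$ disjoint blocks of size $|Y|$.

A *labelling* writes block $j$ as $\{c_{j,y}:y\in Y\}$, and we call these points *codewords*. To draw $\sigma\sim\nu_y$, choose $j$ uniformly and then choose $\sigma$ uniformly in the ball of radius $\tau$ around $c_{j,y}$. Note that $\|\sigma\|\le\frac12$.

**Definition 3.** We consider two kinds of measurement of $\sigma$, each with a budget $k$.

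1. An *exact* measurement chooses $w$ and returns $\langle\sigma,w\rangle$. Here $k=\lfloor m/9\rfloor$.
2. A *noisy* measurement chooses $\|w\|\le\frac12$ and returns a fresh random sign with mean $\langle\sigma,w\rangle$. Here $k=m^2$.

A *strategy* chooses each measurement as a function of the earlier answers. Exact measurements may be assumed orthonormal, because components along earlier directions are already known.

**Lemma 3.** *For $m\ge m_0$ and either kind of measurement, there is a labelling with the following property. For every strategy, the densities $f_y$ of the first $k$ answers under $\sigma\sim\nu_y$ satisfy*

$$\int\Big(\max_yf_y-\min_yf_y\Big)\le4\cdot2^{-m}.$$

*For noisy measurements the integral is a sum.*

*Proof.* We first write the density of the answer sequence $v$, given the codeword $c$, as $g(v)\varphi_v(c)$ with $\int g\le4^m$. Here $\varphi_v$ will belong to a family $\Phi$ of $[0,1]$-valued functions that does not depend on the strategy and has a sup-norm $2^{-3m}$-net of size $\exp(O(m^4))$.

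*Exact measurements.* Given $c$ and the earlier answers, $\sigma$ is uniform on a slice of a ball. The conditional densities are ratios of slice volumes, and their product telescopes. Let $P$ be the matrix whose rows are the directions chosen along $v$, and let $\omega_d$ be the volume of the unit $d$-ball. Then the density has the required form with

$$g(v)=\frac{\omega_{m-k}}{\omega_m\tau^k}\mathbb 1\{\|v\|\le1\},\qquad\varphi_v(c)=\Big(1-\frac{\|v-Pc\|^2}{\tau^2}\Big)_+^{(m-k)/2}.$$

A product of two unit balls lies in a ball of radius $\sqrt2$, so $\omega_k\omega_{m-k}\le2^{m/2}\omega_m$. Hence $\int g\le2^{m/2+13m/9}\le4^m$. The function $\varphi_v(c)$ is $O(m)$-Lipschitz in the $O(m^2)$ bounded parameters $(P,v)$, which gives the net.

*Noisy measurements.* We use a mixture bound in the style of Kakade and Ng (2004). Put $u_i=v_iw_i$. For $\|\sigma\|\le1$, the probability of $v$ is $\ell(\sigma)=2^{-k}\prod_i(1+\langle\sigma,u_i\rangle)$. Let $\bar\ell$ be its average over the unit ball, which is a probability distribution in $v$.

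Let $\|\sigma\|\le\frac12$, and let $e$ be uniform in the ball of radius $\frac12$. On $[\frac12,\frac32]$ we have $|\log''|\le4$, and $\mathbb E\langle e,u_i\rangle^2\le1/(16m)$. Jensen's inequality and a second-order expansion give

$$\bar\ell\ge2^{-m}\exp\big(\mathbb E\log\ell(\sigma+e)\big)\ge2^{-m}\exp\big(-k/(8m)\big)\,\ell(\sigma)\ge4^{-m}\ell(\sigma).$$

Take $g=4^m\bar\ell$ and $\varphi_v(c)=\mathbb E[\ell(\sigma)\mid c]/g(v)\in[0,1]$. The function $\log\ell$ is 2-Lipschitz in each $u_i$, and so is the logarithm of any average of $\ell$. Thus $\varphi_v(c)$ is 4-Lipschitz in each $u_i$. There are $m^3$ bounded parameters, which gives the net.

*Choice of labelling.* Label the blocks independently and uniformly at random. For fixed $\varphi$ and $y$, the average $J^{-1}\sum_j\varphi(c_{j,y})$ has independent terms, and its mean does not depend on $y$. By Hoeffding's inequality, it deviates from this mean by more than $2^{-3m}$ with probability at most $2\exp(-2^{m+1})$.

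For large $m$, a union bound over $Y$ and the net gives a labelling with no such deviation. For every $\varphi\in\Phi$, the averages for any two labels then differ by at most $4\cdot2^{-3m}$. Multiplying by $g$ and integrating proves the lemma. □

Fix such a labelling. The next lemma and Lemma 6 adapt the conflict-based simulation of Gavinsky et al. (2019).

**Lemma 4.** *For $m\ge m_0$, there is a randomized responder that answers measurements and may at some point request $y$, with two properties.*

1. *For every $y$ and every strategy, its answers have the same law as measurements of $\sigma\sim\nu_y$.*
2. *For every strategy, it requests $y$ during the first $k$ measurements with probability at most $1/k$.*

*Proof.* At step $i\le k$, after answers $v_{<i}$ and before any request, the responder answers according to the sub-probability density $\min_yf_y(\cdot\mid v_{<i})$. With the remaining probability it requests $y$ and answers from the normalized residual density. After such a request, or after requesting $y$ at step $k+1$, it draws $\sigma$ from $\nu_y$ conditioned on the answers so far and continues truthfully. This gives the first property.

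Let $\overline f_i$ and $\underline f_i$ be the maximum and minimum over $y$ of the densities of the first $i$ answers. Marginalizing in Lemma 3 shows that both integrate to within $4\cdot2^{-m}$ of one.

The density of reaching $v_{<i}$ without a request is at most $\overline f_{i-1}$. Also, $\min_yf_y(v_i\mid v_{<i})\ge\underline f_i/\overline f_{i-1}$. A request at step $i$ therefore has probability at most $\int\overline f_{i-1}-\int\underline f_i\le8\cdot2^{-m}$. The sum over $i\le k$ is at most $1/k$ for large $m$. □

### B.2 The Hard MDPs

We define a *linear family* for the bound on $N_b$ and a *scalar family* for the bound on $N_1$.

- The linear family uses exact measurements, $x\in\mathbb R^{m+1}$ and $Y=\{\pm1\}^{m+1}/\sqrt{m+1}$.
- The scalar family uses noisy measurements, $x\in\mathbb R$ and $Y=\{\pm1\}$.

In both, $\|x\|<2$. The modes at time $t$ are the depth-$t$ nodes of an $M$-ary tree, where $M=100m^{4T}$. The initial state is the root with $x=0$. An instance is drawn by giving each mode, independently, a uniform *secret* $y_z\in Y$ and an encoding $\sigma_z\sim\nu_{y_z}$.

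**Rewards.** Fix a smooth $h:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Define

$$\chi(x)=h(\|x\|)\,x,\qquad\psi(a)=\sum_{j,y}h(\|a-c_{j,y}\|/\tau)\,y,$$

where $\chi$ is used in any dimension. The supports of the summands have disjoint interiors and avoid the origin. Hence $\psi(\sigma_z)=y_z$, $D\psi(\sigma_z)=0$, and $\psi$ vanishes near zero.

The Hessian of $h(\|x\|)$ has eigenvalues $h''$ and $h'/\|x\|$, which are bounded independently of the dimension. So an absolute constant $H\ge1$ bounds the values, gradients and Hessians of $\langle\chi(x),\psi(a)\rangle$, and of $\langle\chi(\cdot),y\rangle$ for all $\|y\|\le1$.

Let $\zeta=1/(4H)$ and $\alpha_t=\lambda^{T-t}$, where $\lambda\le\frac14$ is specified below. Set

$$r_t=-\tfrac12\|x\|^2-\tfrac12\|a\|^2+\begin{cases}\zeta\alpha_t^2\langle\chi(x/\alpha_t),\psi(a/\alpha_t)\rangle,&t<T,\\ \zeta\langle\chi(x),y_z\rangle,&t=T.\end{cases}$$

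The Hessian eigenvalues lie in $[-\frac54,-\frac34]$, and only $r_T$ depends on the instance.

**Transitions.** A seed has an independent component for each mode $z$. This component selects a uniform child $z'$ and a map $a\mapsto x'$, which we call the *link*.

In the linear family, put $\tilde\sigma_z=(\sigma_z,\sqrt{1-\|\sigma_z\|^2})$. The link is $x'=U(a,0)$, where $U$ is a Haar orthogonal matrix conditioned on

$$\operatorname{sign}(U\tilde\sigma_z)/\sqrt{m+1}=y_{z'}.\tag{6}$$

Flipping the signs of rows preserves both Haar measure and $U^\top\operatorname{sign}(U\tilde\sigma_z)$, so the conditioning does not change the mean of this vector. Invariance under orthogonal maps fixing $\tilde\sigma_z$ then gives $\mathbb E[U^\top y_{z'}]=\beta\tilde\sigma_z$ for every $z'$. Here $\beta=\sqrt{m+1}\,\mathbb E|u_1|$, with $u$ uniform on the unit sphere of $\mathbb R^{m+1}$. Since $\mathbb Eu_1^2=1/(m+1)$ and $\mathbb Eu_1^4\le3/(m+1)^2$, Hölder's inequality gives $\beta\in[\frac12,1]$. We set $\lambda=\gamma\zeta\beta/(1+\gamma)$.

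In the scalar family, put $\vartheta(a)=\frac14\langle\sigma_z,\chi(a/\alpha_{t+1})\rangle\in[-\frac14,\frac14]$. The link is $x'=\alpha_{t+1}y_{z'}\omega$, where $\omega$ has density $(1+\vartheta\omega)/2$ on $[-1,1]$. We generate $\omega$ by applying its quantile function to a uniform variable in the seed. The density is at least $\frac38$, so the link is smooth in $a$ and its derivative is bounded by an absolute constant. We have $\mathbb E\omega=\vartheta/3$ and $\mathbb E\omega^2=\frac13$. We set $\lambda=\gamma\zeta/12$.

**Lemma 5.** *Every instance is $L_0$-regular for an absolute constant $L_0$, and each $Q_t$ is $\frac12$-strongly concave in $a$. For $t<T$ the optimal action is $\alpha_t\sigma_z$. For $t\le T$,*

$$V_t(z,x)=-\tfrac12\|x\|^2+\zeta\alpha_t^2\langle\chi(x/\alpha_t),y_z\rangle+C_z,\qquad|C_z|\le3.\tag{7}$$

*If we append stages with a constant state and reward $-\frac12\|a\|^2$, then every truncation of the resulting infinite-horizon MDP is $L_0$-regular.*

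*Proof.* Eq. (7) holds at $T$ with $C_z=0$. Assume it at $t+1$, and let $W(a)=\mathbb EV_{t+1}(z',x')$.

In the linear family, $W$ is concave, and for $\|a\|\le\alpha_{t+1}$,

$$W(a)=\text{const}-\tfrac12\|a\|^2+\zeta\beta\alpha_{t+1}\langle\sigma_z,a\rangle.$$

In the scalar family, $W(a)=\text{const}+\zeta\alpha_{t+1}^2\vartheta(a)/3$, whose Hessian has norm at most $\frac14$.

In both cases $Q_t=r_t+\gamma W$ is $\frac12$-strongly concave in $a$. Its action gradient vanishes at $\alpha_t\sigma_z$, by the choice of $\lambda$ and because $D\psi(\sigma_z)=0$. Substituting this action gives Eq. (7), with $|C_z|\le\max_{z'}|C_{z'}|+2\alpha_{t+1}^2$. Summing the geometric series gives $|C_z|\le3$. The remaining bounds in Definition 1 follow from these formulas and the definition of $H$, with $\Lambda$ depending only on $m,T,\gamma$.

The appended stages have value zero. For a truncation before $T$, the same induction gives optimal action $0$ and value $-\frac12\|x\|^2$ plus a bounded constant, because $\psi$ vanishes near zero. □

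### B.3 Removing One Level at a Time

Consider a planner that makes at most $N$ queries. We may assume $N\le m^{2T}$, since otherwise there is nothing to prove.

**Fresh children.** Call a mode *touched* if it or one of its descendants has appeared in a query or an answer. Each query touches at most one new child of any mode. The probability that some first use of a seed at a mode selects an already touched child is therefore at most $N^2/M\le0.01$.

At this cost in total variation, we assume that every such first use selects an untouched child, which it *creates*. If the planner names an untouched mode directly, we create it and its untouched ancestors with links that are never applied.

The secret of a newly created child has influenced nothing so far, so it is uniform and independent of the past. In the linear family, we may therefore draw $U$ from Haar measure and define $y_{z'}$ by Eq. (6).

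**Definition 4.** In the game $\Gamma_d$, a player makes a bounded number of moves on modes of depth at most $d$, starting from the root.

- At no cost, it may create a child of a created mode of depth less than $d$. It may apply the child's link to at most $b$ actions during the game and see the results.
- At unit cost, it may *open* a created mode $z$ of depth $d$ and see $y_z$.

In the scalar family $b=1$, and a link is applied at creation or never. The player wins if it finally guesses the secret of the root.

**Lemma 6.** *For $d<T$, a player of $\Gamma_{d+1}$ with expected cost $q$ yields a player of $\Gamma_d$ with the same winning probability and expected cost at most $2bq/k$.*

*Proof.* We first simulate the children of each depth-$d$ mode $z$ by measurements of $\sigma_z$.

In the linear family, we reveal $U$ lazily and keep the list of pairs $(u,Uu)$ revealed so far. Given this list, the image of a new vector $u'$ is determined on the span of the listed vectors and is uniformly oriented in the orthogonal complement. Its law thus depends only on the listed images, on $\|u'\|$, and on the inner products $\langle u',u\rangle$.

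The vectors involved are $(a,0)$ for at most $b$ actions and, if the child is opened, the unit vector $\tilde\sigma_z$. The only unknown inner products are the numbers $\langle\sigma_z,a\rangle$. So an unopened child needs no measurement, and an opened child needs at most $b$ exact ones.

In the scalar family, $X=x'/\alpha_{d+1}=y_{z'}\omega$ is uniform on $[-1,1]$ whatever $\sigma_z$ is. Given $X$, the sign $y_{z'}$ has mean $\vartheta(a)X$. Opening the child is therefore one noisy measurement, with $w=X\chi(a/\alpha_{d+1})/4$. If the link was never applied, $y_{z'}$ is a uniform sign.

In both families, the expected number of measurements is at most $bq$.

Given their secrets, the encodings at depth $d$ are independent of each other and of everything in $\Gamma_d$. We can therefore answer the measurements with one independent responder from Lemma 4 per mode, opening $z$ when its responder requests $y_z$. This preserves the joint law of the root secret and the simulated player's view.

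A mode is opened only if it receives more than $k$ measurements, or if its responder makes a request during the first $k$. The expected number of modes of the first kind is at most $bq/k$.

For the second kind, index the modes by order of creation, and fix all randomness except that of the responder of one mode $z$. This determines whether $z$ is measured at all, and it turns the player into a strategy for $z$. By Lemma 4, an early request has probability at most $\Pr(z\text{ is measured})/k$. The sum over $z$ is at most $bq/k$. □

*Proof of Theorem 2.* Let $c=\tau\zeta/60$. Since $\lambda\ge\gamma\zeta/12$ in both families, $\varepsilon\le(c\gamma)^{2T}$ implies $16\varepsilon<\tau^2\alpha_0^2$.

By Lemma 5, the loss of $\hat a$ is at least $\frac14\|\hat a-\alpha_0\sigma_{\rm root}\|^2$. By Markov's inequality, an $\varepsilon$-sound planner has $\|\hat a/\alpha_0-\sigma_{\rm root}\|<\tau$ with probability at least $\frac34$. On that event, the codeword nearest to $\hat a/\alpha_0$ has label $y_{\rm root}$.

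Only queries at time $T$ require opening a mode. The planner thus yields a player of $\Gamma_T$ with cost at most $N$ and winning probability at least $0.74$. Applying Lemma 6 $T$ times gives a player of $\Gamma_0$ with the same winning probability and expected cost at most $N(2b/k)^T$.

A player of $\Gamma_0$ learns nothing unless it opens the root. It therefore wins with probability at most $\frac12$ plus its expected cost, and so

$$N\ge\tfrac15\big(k/(2b)\big)^T.$$

In the linear family, $k=\lfloor m/9\rfloor\ge m/10$ for large $m$. In the scalar family, $k=m^2$ and $b=1$. □

## Appendix C Proof of Theorem 3

### C.1 Upper Bound

We use hindsight optimization (Chong, Givan, and Chang 2000) with one scenario. Simulate one trajectory. The answers reveal its modes, and the Jacobians reveal its linear maps, none of which depend on the actions.

The return of this scenario is a $1/(8T)$-strongly concave, $\mathrm{poly}(T)$-smooth function of $a_{0:T}$. Each of its gradients costs $T+1$ reward queries. Projected gradient ascent therefore comes within distance $\varepsilon'$ of the unique maximizer in $\mathrm{poly}(T)\log(2/\varepsilon')$ queries.

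The return of an optimal policy never exceeds the hindsight maximum, and by condition 3 the two have equal means. They are thus equal almost surely, so the first action of the maximizer is optimal. Backward induction shows that $Q_0(s_0,\cdot)$ is $40T(T+1)$-Lipschitz. Taking $\varepsilon'=\varepsilon/(40T(T+1))$ proves (a).

### C.2 Lower Bound

We use a chain of hidden random directions, as in first-order lower bounds (Woodworth and Srebro 2017), but draw the directions afresh at every mode. Put

$$\delta=\frac1{16T},\qquad\kappa=\frac{m\delta^2}{64}=\frac m{2^{14}T^2},\qquad j=\lfloor\kappa/b\rfloor.$$

We may assume $j\ge1$. Suppose that a planner makes at most $N<j^T$ queries.

**The instance.** Use a tree of modes as in Appendix B, with $M=100m^{2T}$, $x\in\mathbb R^m$ and $\|x\|<2$. Each mode has independent uniform unit vectors $u_z,v_z\in\mathbb R^m$. The link from $z$ to $z'$ is $x'=Ua$, where $U$ is Haar orthogonal conditioned on $Uu_z=v_{z'}$. The rewards are

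$$r_t=-\frac{\|a\|^2}{16T}+\begin{cases}0,&t=0,\\-4T\big(\langle u_z,a\rangle-\langle v_z,x\rangle-\delta\big)_+^2,&0<t<T,\\ \langle v_z,x\rangle,&t=T.\end{cases}$$

Conditions 1 and 2 of $\mathcal H(m,T)$ follow by differentiation. With $q_t=\langle u_{z_t},a_t\rangle$, the return equals

$$q_{T-1}-4T\sum_{t=1}^{T-1}(q_t-q_{t-1}-\delta)_+^2-\sum_{t=0}^T\frac{\|a_t\|^2}{16T}.$$

It is maximized by $a_T=0$ and $a_t=q^*_tu_{z_t}$ for $t<T$, where the numbers $q_t^*$ do not depend on the noise. This choice uses only the current mode, so condition 3 holds.

Playing $a_t=u_{z_t}$ for $t<T$ and $a_T=0$ earns $\frac{15}{16}$. Also, $d-4T(d-\delta)_+^2\le1/(8T)$ for every real $d$, so every return is at most $q_0+\frac18$. Hence

$$V_0(s_0)-Q_0(s_0,\hat a)\ge\tfrac{13}{16}-\langle u_{\rm root},\hat a\rangle.\tag{8}$$

**Lemma 7.** *Suppose that a randomized procedure makes at most $\kappa$ exact measurements of a uniform unit vector $u\in\mathbb R^m$, and outputs $w$ with $\|w\|\le2$. Then $\Pr(|\langle u,w\rangle|>\delta/2)\le2e^{-\kappa/2}$.*

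*Proof.* Treat $w$ as one more measurement, orthonormalize, and pad to $k'=\lfloor\kappa\rfloor+1$ measurements. By rotation invariance, the answers are distributed as the first $k'$ coordinates of $u$. On the event in question, their sum of squares $S$ exceeds $\delta^2/16$.

Multiplying $S$ by an independent $\chi^2_m$ variable gives a $\chi^2_{k'}$ variable. Jensen's inequality therefore yields $\mathbb Ee^{mS/4}\le2^{k'/2}$. By Markov's inequality, the probability is at most $2^{k'/2}e^{-\kappa}\le2e^{-\kappa/2}$. □

**An ideal experiment.** As in Appendix B.3, we assume that children are fresh, at a cost of $0.01$ in probability. Each link $U$ can then be drawn from Haar measure, with $v_{z'}=Uu_z$.

A leaf becomes *solved* when it is queried, and any other mode becomes solved when $j$ of its children are solved. A mode is *hidden* if neither it nor any ancestor is solved. Solving the root takes $j^T$ distinct leaf queries, so the root stays hidden.

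In the ideal experiment, the squared hinge is omitted from the reward at hidden modes. Define the following *bad events* in that experiment.

1. A query at a hidden non-leaf mode $z$ has $|\langle u_z,a\rangle|>\delta/2$.
2. A query at a hidden non-leaf child $z'$ of $z$ has $|\langle v_{z'},x\rangle|>\delta/2$.
3. The output has $|\langle u_{\rm root},\hat a\rangle|>\delta/2$.

If no bad event occurs, then every omitted hinge is zero, and the ideal and real runs coincide.

Fix a non-leaf mode $z$ by its order of creation. While $z$ is hidden, $u_z$ affects the answers only through the vectors $v_{z'}=Uu_z$ of its fewer than $j$ solved children. Draw all other randomness directly, and reveal the links out of $z$ lazily, as in Lemma 6. This simulates the ideal experiment, for as long as $z$ is hidden, with at most $bj\le\kappa$ exact measurements of $u_z$.

For a fixed query index, Lemma 7 now bounds the probability of the first bad event at $z$ by $2e^{-\kappa/2}$. It gives the same bound for the third. For the second, we have $\langle v_{z'},x\rangle=\langle u_z,U^\top x\rangle$. Since $z'$ is hidden, $Uu_z$ has not been revealed, so $U^\top x$ can be sampled without any further measurement. Lemma 7 applies again.

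At most $NT+1$ modes are created, and $N<\kappa^T$. The probability of any bad event is therefore at most

$$\big(2N(NT+1)+1\big)\,2e^{-\kappa/2}\le10T\kappa^{2T}e^{-\kappa/2}.$$

Since $\kappa\ge2^{-14}C_1T^2$, this is at most $0.09$ for a sufficiently large absolute constant $C_1$.

In the real experiment we thus have $\mathbb E\langle u_{\rm root},\hat a\rangle\le\frac1{32}+0.1$. By Eq. (8), the expected loss averaged over instances exceeds $\frac12$. The planner is therefore not $\frac12$-sound on $\mathcal H(m,T)$, which proves (b). □
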